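# Globally Convergent On-Line ADP for Hierarchical Nonlinear Differential Games with a Smooth Stabilizing Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**—A game of one leader, $N$ followers and a worst-case disturbance is considered for a known control-affine plant on a compact cube. The coupled Hamilton–Jacobi–Isaacs equations are assumed to have a smooth stabilizing solution of accuracy $\varepsilon$, with known bounds. A tuning law is given that converges exponentially from all initial weights, with no excitation, contraction or weak-coupling condition. For small $\varepsilon$ and a sufficiently large learning rate, the resulting finite-memory strategies are exponentially stabilizing and form an $O(\varepsilon)$-equilibrium from the initial time on, among plays that stay in the cube. If the followers adopt the recommended equilibrium, no feedback commitment obeying the same bounds improves the leader's value by more than $O(\varepsilon)$. For fixed dimensions and bounds, the number of weights is polynomial in $1/\varepsilon$, of high degree. If a smooth exact solution exists, an additional search, which may take exponential time, yields memoryless policies that converge to the set of exact solutions.

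## I. INTRODUCTION

Optimal feedback design for a nonlinear plant leads to a Hamilton–Jacobi equation that can seldom be solved explicitly. Adaptive dynamic programming (ADP) replaces the value function by a parametric critic and tunes it while the plant runs. When several agents share the plant, there is one equation per agent, and the monotonicity behind single-agent policy iteration is lost.

For nonzero-sum games with simultaneous decisions, Vamvoudakis and Lewis [2] obtained uniform ultimate boundedness (UUB) under persistence of excitation. Kamalapurkar *et al.* [3] evaluated Bellman errors from the model at selected points. This replaces excitation by a rank condition which, as they note, cannot in general be guaranteed beforehand. Recently, Wang *et al.* [4] certified geometric convergence for linear-quadratic jump-diffusion games, on a ball where policy iteration contracts.

The hierarchical game with a disturbance was treated by Satouri *et al.* [1]. Their Theorem 7 asserts UUB of the state and the weight errors, and convergence to an approximate equilibrium. It requires suitable initial weights, gain conditions and a contractive Nemytskii operator. Critic errors are controlled only along the regressor, and the gain from a deviation is not estimated. Li *et al.* [5] proved convergence of a two-level value iteration with partially known dynamics, under weak coupling. In both works the leader's policy comes from pointwise stationarity of its Hamiltonian. This does not compare it with the other feedback laws that the leader could announce, as the Stackelberg concept [6] requires.

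The present approach avoids the nonconvex search for a single global critic. Local actor–critic units are placed on small cells, and the tuning law finds those that can be continued accurately along *every* path. Continuation around a loop need not return to the same unit. This does no harm if the players remember the active unit, and allowing it turns learning into a contraction at any coupling strength.

Several ingredients are borrowed. Sets of continuation values go back to Abreu *et al.* [7]. They were used for existence in finite-horizon differential games [8], for characterizing stochastic Stackelberg solutions [9], and for efficient commitment in finite models [10]. The pruning principle is arc consistency [11]. Local polynomial solutions appear in the patchy method [12], and the treatment of switching follows the idea of patchy Lyapunov functions [13]. These works do not give a learning theorem for the undiscounted robust game of [1].

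Under the solvability assumption of Section III, the contributions are the following.

- The weights converge globally, without the excitation, rank, contraction or coupling conditions of [1]–[5]. Their number is polynomial in the accuracy for fixed dimensions and bounds.
- With a large learning rate, and for plays in the cube, UUB is replaced by exponential input-to-state stability. The gain from a deviation is $O(\varepsilon)$, the learning phase included.
- The leader's value is globally near-optimal against all smooth feedback commitments within the given bounds, when the followers adopt the recommended equilibrium.
- If a smooth exact solution exists, a further search gives memoryless policies whose limit points are exact solutions.

Section II describes the game and Section III fixes the solution concepts. The algorithm and its guarantees are developed in Section IV. Section V contains an example, Section VI concludes, and the longer proofs are in the Appendix.

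## II. SYSTEM MODEL AND PROBLEM FORMULATION

As in [1], the plant is

$$\dot x=f(x)+\sum_{j=1}^N g_j(x)u_j+p(x)\nu+h(x)\omega,\qquad x(0)=x_0, \tag{1}$$

where $u_j$ is the input of follower $j$, $\nu$ is that of the leader, and $\omega$ is the disturbance. The drift $f$ is Lipschitz with $f(0)=0$, and $g_j,p,h$ are continuous. The inputs are unconstrained and locally square integrable. The operating region is $\Omega=[-D,D]^n$, with $D>0$ arbitrary.

The leader is numbered $N+1$, so that $u_{N+1}=\nu$ and $g_{N+1}=p$. The total dimension of $u=(u_1,\dots,u_{N+1})$ is $m$. Player $i$ minimizes the worst case over $\omega$ of

$$J_i=\int_0^\infty r_i\,dt,\qquad r_i(x,u,\omega)=Q_i(x)+\sum_{j=1}^{N+1}u_j^TR_{ij}u_j-\gamma^2|\omega|^2. \tag{2}$$

Here $Q_i$ is continuous, $Q_i(x)\ge\vartheta|x|^2$ with $\vartheta>0$, and $\gamma>0$. The matrices $R_{ij}\ge0$ are symmetric, with $R_{ii}>0$. The matrix $R_{i,N+1}$ is called $S_i$ in [1].

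Strategies are causal functions of the state history. A *play* is any absolutely continuous solution of (1) together with its inputs. It is *admissible* if $x(t)\in\Omega$ for all $t\ge0$.

The leader announces its strategy and recommends strategies to the followers, who adopt them if they form an equilibrium. This is the optimistic Stackelberg convention. One learner, which knows the model and all costs, is shared by the players. They do not measure the disturbance or one another's inputs.

## III. PRELIMINARY DEFINITIONS

Let $I$ be the set of players who may deviate. If the leader commits, $I=\{1,\dots,N\}$. If the leader should also have no incentive to revise its policy, $I=\{1,\dots,N+1\}$. All results hold for both choices.

**Definition 1 (Approximate Equilibrium).** A strategy profile $\sigma$ is an *$\eta$-equilibrium* at $x_0$, with values $v_1,\dots,v_{N+1}$, if there are disturbance strategies $\hat\omega_i$ such that, on admissible plays,

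$$J_i(\sigma,\omega)\le v_i+\eta|x_0|^2\quad\text{for all } i \text{ and }\omega, \tag{3}$$

$$J_i(u_i,\sigma_{-i},\hat\omega_i)\ge v_i-\eta|x_0|^2\quad\text{for all } i. \tag{4}$$

In (4), $u_i$ is arbitrary if $i\in I$, and $u_i=\sigma_i$ otherwise. The integral (2) is read as an upper limit in (3) and as a lower limit in (4).

A *candidate* $s=(V,Z,\pi)$ consists of $C^1$ functions $V_i,Z_i$ and continuous policies $\pi_i$, for $1\le i\le N+1$. The letter $Y$ denotes any of the $V_i$ or $Z_i$. Put

$$\begin{aligned}
\omega_i&=\tfrac{1}{2\gamma^2}h^T\nabla V_i, & F_i&=f+\textstyle\sum_j g_j\pi_j+h\omega_i,\\
e_i&=r_i(x,\pi,\omega_i)+\nabla V_i^TF_i,\quad & \beta_i&=2R_{ii}\pi_i+g_i^T\nabla V_i .
\end{aligned} \tag{5}$$

Constants $0<a\le L$ are fixed throughout.

**Definition 2 (Stabilizing Solution).** A candidate is a *$\delta$-solution* at $x$ if, for all $i$ and $Y$,

$$(a-\delta)|x|^2\le Y\le(L+\delta)|x|^2,\qquad |\nabla Y|,\,|\pi_i|\le(L+\delta)|x|, \tag{6a}$$

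$$|e_i|\le\delta|x|^2,\qquad\text{and}\quad |\beta_i|\le\delta|x|\ \text{ if } i\in I, \tag{6b}$$

$$\nabla Z_i^TF_i\le-(1-\delta)|x|^2. \tag{6c}$$

An *exact solution* is a $0$-solution on all of $\Omega$.

For $\delta=0$, (6b) is the coupled Hamilton–Jacobi–Isaacs system of the game with the leader's feedback law substituted. Condition (6c) says that the loop closed by the worst disturbance of player $i$ is stable, with Lyapunov function $Z_i$. For linear-quadratic data this is the usual Hurwitz requirement. Conditions (6a) and (6c) are not stated in [1]. They are used here to identify $V_i$ with a min–max value.

**Definition 3 (Smoothness).** Let $\Lambda\ge1$. The class $\mathcal S(\delta,\Lambda)$ consists of the $\delta$-solutions on $\Omega$ with $V_i,Z_i\in C^3$ and $\pi_i\in C^2$, for which these functions and their partial derivatives up to those orders are bounded by $\Lambda$. An exact solution is *regular* if $\nabla V_i,\nabla Z_i,\pi_i$ are differentiable at the origin.

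The solvability assumption is $\mathcal S(\varepsilon,\Lambda)\ne\emptyset$. It corresponds to the assumption in [1] that ideal network weights with a small residual exist. Uniqueness is not assumed.

## IV. MAIN RESULTS

The constants $C,\mu,\theta,\varepsilon_0$ below depend only on the dimensions, $N,a,L,\gamma,\vartheta,R_{ij}$, the Lipschitz constant of $f$, and the bounds of $g_j,h$ on $\Omega$. In particular, they do not depend on $\varepsilon$ or $\Lambda$. The value of $C$ may change from line to line.

**Lemma 4.** *Let $\delta,\eta\le1$ and let $s$ be a $\delta$-solution at $x$. If a candidate $s'$ satisfies*

$$|Y-Y'|\le\eta|x|^2,\qquad |\nabla Y-\nabla Y'|\le\eta|x|,\qquad |\pi_i-\pi_i'|\le\eta|x| \tag{7}$$

*at $x$, then it is a $(\delta+C\eta)$-solution there. The same conclusion holds for $s$ if $f$ is changed by at most $\eta|x|$, $g_j,h$ by at most $\eta$, and $Q_i$ by at most $\eta|x|^2$.*

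*Proof.* The vectors $f,\nabla Y,\pi_j$ are $O(|x|)$. The quantities $e_i-Q_i$ and $\nabla Z_i^TF_i$ are quadratic forms in these vectors, and $\beta_i$ is linear in them. All coefficients are polynomials in the entries of $g_j,h$. The changes are therefore $O(\eta|x|^2)$ and $O(\eta|x|)$, respectively. ∎

**Lemma 5.** *For every regular solution $s$ and every $\varepsilon>0$, there are $\Lambda$ and $s'\in\mathcal S(\varepsilon,\Lambda)$ with $|V_i'-V_i|\le\varepsilon|x|^2$.*

*Proof.* Fix $\eta>0$, and let $q$ be the quadratic Taylor polynomial of $Y$ at $0$. Choose $r\le D/2$ so that $|Y-q|\le\eta|x|^2$ and $|\nabla(Y-q)|\le\eta|x|$ for $|x|\le2r$. By Weierstrass approximation in $C^1$, there is a polynomial $P$ with $|Y-P|\le\eta r^2$ and $|\nabla(Y-P)|\le\eta r$ on $\Omega$.

Take a smooth cutoff $0\le\zeta\le1$, equal to $1$ for $|x|\le r$ and to $0$ for $|x|\ge2r$, with $|\nabla\zeta|\le2/r$. Then $Y'=\zeta q+(1-\zeta)P$ satisfies (7) with $9\eta$ in place of $\eta$. Treat $\pi_i$ in the same way, using its linear part at $0$. Lemma 4 gives the claim for small $\eta$. ∎

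### A. Level 2: Followers–Disturbance Game

Let $0<\varepsilon\le1$, and let $\theta\in(0,1)$ be the constant chosen in Lemma 7. Put

$$\rho=\frac{D}{\lceil D\Lambda/(\theta\varepsilon)\rceil}\le\frac{\theta\varepsilon}{\Lambda}.$$

The *centers* are the points $c\in\Omega\cap\rho\mathbb Z^n$. Two centers are *adjacent* if $|c-c'|_\infty=\rho$. The *cell* of $c$ is

$$\Omega_c=\{x\in\Omega:\ |x-c|_\infty\le3\rho/4\}.$$

Note that $|x|\ge\rho/4$ on every cell other than $\Omega_0$.

A *unit* $\ell$ is a center $c$ together with a candidate $(V^\ell,Z^\ell,\pi^\ell)$ of the following form:

- Each $Y^\ell$ is a polynomial of degree at most two in $x-c$. Its coefficients of degree $k$ are integer multiples of $\theta\varepsilon\rho^{2-k}$.
- Each $\pi_i^\ell$ is affine in $x-c$. Its coefficients of degree $k$ are integer multiples of $\theta\varepsilon\rho^{1-k}$.
- All coefficients lie in $[-\Lambda,\Lambda]$.

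For fixed $D$, $1/\rho=O(\Lambda/\varepsilon)$. In powers of $\Lambda/\varepsilon$, the number of choices has exponent $n$ for the center, $3+2n+n(n+1)/2$ for each of the $2(N+1)$ functions $Y$, and $n+2$ for each control component. The number of units is thus

$$M=O\big((\Lambda/\varepsilon)^d\big),\qquad d=n+(N+1)(n+2)(n+3)+m(n+2). \tag{8}$$

Units $\ell,\ell'$ with adjacent centers are *compatible* if, on the intersection of their cells,

$$|Y^\ell-Y^{\ell'}|\le\varepsilon\rho^2,\qquad |\nabla Y^\ell-\nabla Y^{\ell'}|\le\varepsilon\rho,\qquad |\pi_i^\ell-\pi_i^{\ell'}|\le\varepsilon\rho . \tag{9}$$

At each time one unit $\ell(t)$, with center $c(t)$, is active. It is kept until $|x-c(t)|_\infty=3\rho/4$. It is then replaced by a compatible unit at a center nearest to $x$. That center is within $\rho/2$ of $x$ in the maximum norm, so it is adjacent to the old one. The state travels at least $\rho/4$ between switches, so switches do not accumulate.

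Given a learning time $T_0$, the strategies are

$$\sigma_j(t)=\begin{cases}0,&t<T_0,\\ \pi_j^{\ell(t)}(x(t)),&t\ge T_0,\end{cases}\qquad \hat\omega_i(t)=\omega_i^{\ell(t)}(x(t)). \tag{10}$$

The next lemma shows that a player who forces switches, however many, gains at most $O(\varepsilon)$.

**Lemma 6.** *There are $\varepsilon_0,C,\mu>0$ such that the following holds for $0\le T_0\le\varepsilon\le\varepsilon_0$. Consider a play in $\Omega$ on $[0,T]$, with units switched as above. Suppose that the active unit is a $3\varepsilon$-solution at $x(t)$ for every $t$. Put $v_i=V_i^{\ell(0)}(x_0)$.*

*1) If all players use (10), then for every $\omega$ and $i$,*

$$\int_0^Tr_i\,dt\le v_i+C\varepsilon|x_0|^2, \tag{11}$$

$$|x(T)|^2\le Ce^{-\mu T}|x_0|^2+C\int_0^Te^{-\mu(T-t)}|\omega|^2dt. \tag{12}$$

*2) Let $\omega=\hat\omega_i$, $u_j=\sigma_j$ for $j\ne i$, and $u_i=\sigma_i+\tilde u$, where $\tilde u=0$ unless $i\in I$. Then*

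$$\int_0^Tr_i\,dt\ge v_i-C\varepsilon|x_0|^2-2L|x(T)|^2+\mu\int_0^T|\tilde u|^2dt, \tag{13}$$

$$|x(T)|^2+\int_0^T|x|^2dt\le C|x_0|^2+C\int_0^T|\tilde u|^2dt. \tag{14}$$

*The same estimates hold, with $\varepsilon=0$ allowed, if a single $3\varepsilon$-solution on $\Omega$ is used without switching.*

*Proof.* The proof is given in Appendix A. ∎

Letting $T\to\infty$, as in Appendix B, shows that an exact solution gives a $0$-equilibrium with values $V_i(x_0)$. Thus $V_{N+1}(x_0)$ is the leader's value when it announces $\pi_{N+1}$ and the followers reply with $\pi_1,\dots,\pi_N$.

### B. Level 1: Leader–Disturbance Game

Each unit is tested on its own cell. Any test may be used that accepts all $2\varepsilon$-solutions on the cell and accepts only $3\varepsilon$-solutions on the cell.

A set of accepted units is *closed* if each member has, at every adjacent center, a compatible member. A union of closed sets is closed, so there is a largest closed set $K$. If $K\neq\emptyset$, it contains a unit at every center, because the grid is connected.

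The leader takes a center nearest to $x_0$. Among the members of $K$ at that center, it chooses $\ell(0)$ to minimize $V_{N+1}^\ell(x_0)$. All later units are also taken from $K$. Ties are broken in a fixed order.

A *section* is a choice of one accepted unit per center in which adjacent units are compatible. Every section is contained in $K$.

**Lemma 7.** *For a sufficiently small constant $\theta$, every $s\in\mathcal S(\varepsilon,\Lambda)$ gives a section whose units are $2\varepsilon$-solutions on their cells and satisfy $|V_i^\ell-V_i|\le\varepsilon|x|^2$ there. Consequently $K\ne\emptyset$ and*

$$v_{N+1}:=V_{N+1}^{\ell(0)}(x_0)\le V_{N+1}(x_0)+\varepsilon|x_0|^2. \tag{15}$$

*Proof.* At each center take the Taylor polynomials of $Y$ and $\pi_i$, of degrees two and one. Round their coefficients toward zero to the permitted values. Since $\Lambda\rho\le\theta\varepsilon$, the resulting unit satisfies, on its cell,

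$$|Y^\ell-Y|\le C\theta\varepsilon\rho^2,\qquad |\nabla Y^\ell-\nabla Y|,\ |\pi_i^\ell-\pi_i|\le C\theta\varepsilon\rho .$$

For small $\theta$ this implies (9).

If $c\ne0$, then $\rho\le4|x|$, so (7) holds with $\eta=C\theta\varepsilon$. If $c=0$, then $Y$, $\nabla Y$ and $\pi_i$ vanish at the center by (6a), and rounding preserves these zeros. Taylor's formula then gives (7) with $\eta=C(\Lambda\rho+\theta\varepsilon)\le 2C\theta\varepsilon$.

For small $\theta$, Lemma 4 shows that each unit is a $2\varepsilon$-solution, and its values are within $\varepsilon|x|^2$ of $V$. One of these units competes in the choice of $\ell(0)$, which proves (15). ∎

### C. The Complete Hierarchical Game

It remains to learn $K$. Call a unit *faulty* if the test rejects it, or if some adjacent center carries no unit compatible with it. Each unit receives one scalar weight $\hat W_\ell$, tuned by

$$\dot{\hat W}=\tau\big(\mathcal B(\hat W)-\hat W\big), \tag{16}$$

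$$\mathcal B_\ell(W)=\begin{cases}1,&\ell\text{ faulty},\\ \big(1-\frac1M\big)\max\limits_{c'}\min\limits_{\ell'}W_{\ell'},&\text{otherwise}.\end{cases}$$

Here $\tau>0$ is the learning rate, $c'$ ranges over the centers adjacent to that of $\ell$, and $\ell'$ ranges over the units at $c'$ compatible with $\ell$. As in [3], the Bellman errors are evaluated from the model. Set

$$T_0=\frac M\tau\ln\big(6+6|\hat W(0)|_\infty\big). \tag{17}$$

The sequence of centers depends only on the state path. It is recorded on $[0,T_0]$, and $\ell(T_0)$ is reconstructed from it once $K$ is known. The strategies (10) are therefore causal.

**Theorem 8.** *Let $0<\varepsilon\le\varepsilon_0$ and $\mathcal S(\varepsilon,\Lambda)\ne\emptyset$. Let $\hat W(0)\in\mathbb R^M$ be arbitrary, with $M$ as in (8), and choose $\tau$ so that $T_0\le\varepsilon$. Then:*

1. *The operator $\mathcal B$ has a unique fixed point $W^*$, and*
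$$|\hat W(t)-W^*|_\infty\le e^{-\tau t/M}|\hat W(0)-W^*|_\infty .$$
*For all $t\ge T_0$, $\{\ell:\hat W_\ell(t)\le1/6\}=K\ne\emptyset$.*
2. *Under (10), the estimate (12) holds for every disturbance as long as $x\in\Omega$.*
3. *The profile (10) is a $C\varepsilon$-equilibrium at $x_0$, with values $v_i=V_i^{\ell(0)}(x_0)$. Its continuation from any history reached at a time $t\ge T_0$ is a $C\varepsilon$-equilibrium at $x(t)$.*
4. *For every disturbance that gives an admissible play,*
$$J_{N+1}(\sigma,\omega)\le\inf_{s\in\mathcal S(\varepsilon,\Lambda)}V_{N+1}(x_0)+C\varepsilon|x_0|^2 .$$
5. *A play in (3) is admissible if $|x_0|^2+\|\omega\|^2<D^2/C$, in either the $L^2$ or the $L^\infty$ norm. A play in (4) is admissible if $|x_0|^2+\|u_i-\sigma_i\|_{L^2}^2<D^2/C$.*

*Proof.* The proof is given in Appendix B. ∎

For $x_0=0$, (11) is the disturbance attenuation inequality at exactly the level $\gamma$. Third derivatives of an exact solution are needed only to keep $\Lambda$ independent of $\varepsilon$, as the next statement shows.

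**Corollary 9.** *Suppose that a regular solution exists, and let $J^*$ be the infimum of $V_{N+1}(x_0)$ over all regular solutions. For each $\varepsilon\in(0,\varepsilon_0]$ there is $\Lambda^*$ such that, for $\Lambda\ge\Lambda^*$, Theorem 8 applies and $J_{N+1}(\sigma,\omega)\le J^*+C\varepsilon|x_0|^2$ on admissible plays.*

*Proof.* Apply Lemma 5 to a regular solution whose value is within $\varepsilon|x_0|^2$ of $J^*$. The class $\mathcal S(\varepsilon,\Lambda)$ increases with $\Lambda$. ∎

The memory and the residual error can be removed by continuing the computation while the plant runs.

**Theorem 10.** *In the setting of Theorem 8, let $x_0\ne0$ and suppose that a regular solution exists. For each $k\ge1$, a finite search produces a smooth $2^{-k}\varepsilon$-solution $s_k$ on $\Omega$. Put $t_0=T_0$. Let all players change to the policies of $s_k$ at the first time $t_k\ge t_{k-1}+1$ at which $s_k$ is available and $|x|^2\le2^{-k}\varepsilon|x_0|^2$. Then:*

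1. *The whole process is a $C\varepsilon$-equilibrium at $x_0$, with the same values $v_i$.*
2. *On every admissible play without deviations and with $\omega\in L^2$, $x(t)\to0$ and all $t_k$ are finite.*
3. *The memoryless policies of $s_k$ form a $C2^{-k}\varepsilon$-equilibrium at every point of $\Omega$.*
4. *If $\mathcal S(0,\Lambda)\ne\emptyset$, then $(s_k)$ is precompact in $C^1\times C^1\times C^0$. Each limit point is an exact solution whose leader value at $x_0$ is at most that of every member of $\mathcal S(0,\Lambda)$. If these properties determine $(V,\pi)$, then the values, policies and worst-case disturbances converge uniformly on $\Omega$.*

*Proof.* The proof is given in Appendix C. ∎

The effect of model uncertainty was left open in [1]. Suppose now that only a Lipschitz bound on $f$ is known, and that $f(x(t))$ is observed along the played trajectory. This is the case if $\dot x$, the inputs and the disturbance are measured.

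Let the game be played in episodes of arbitrary finite lengths, from arbitrary initial states, each stopped if it leaves $\Omega$. Initially all units are accepted. Before each episode $K$ is recomputed by (16), and (10) is used with $T_0=0$. If the active unit is not a $3\varepsilon$-solution at the current state, it is rejected and the episode ends as a *failure*.

**Corollary 11.** *If $\varepsilon\le\varepsilon_0$ and $\mathcal S(\varepsilon,\Lambda)\ne\emptyset$ for the true plant, then at most $M$ episodes fail. In every other episode, (15) holds for all $s\in\mathcal S(\varepsilon,\Lambda)$, and Lemma 6 applies to the played trajectory.*

*Proof.* The units of Lemma 7 are never rejected, so $K$ remains nonempty and (15) holds. Each failure rejects a new unit. In any other episode, the hypothesis of Lemma 6 holds by construction. ∎

No probing signal is used. Unlike Theorem 8, this corollary concerns only the deviations that are actually tried.

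**Remark 12.** By Lemma 4, the test may use the threshold $5\varepsilon/2$ with a model whose errors are at most $\eta=\varepsilon/C$ in the sense of that lemma. Theorem 8 then holds for the true plant.

For $C^3$ data, polynomially many sample points suffice for the test. Indeed, divide each inequality in (6) by its power of $|x|$. On cells other than $\Omega_0$, the quotients have Lipschitz constants polynomial in $\Lambda/\varepsilon$. On $\Omega_0$ the same holds in polar coordinates, once units whose $Y,\nabla Y,\pi$ do not vanish at $0$ are discarded.

**Remark 13.** The exponent in (8) is large: $d=74$ for the dimensions of the example in [1]. The bound shows polynomial solvability in fixed dimension, and no practical efficiency is claimed.

The search in Theorem 10 may be exponential. For $n=1$, however, the grid is a path, so $\ell(0)$ extends to a section of $K$ without backtracking. The blending in Appendix C then gives memoryless policies at polynomial cost.

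## V. ILLUSTRATIVE EXAMPLE

A closed-form example shows that part 4 of Theorem 8 is stronger than stationarity of the leader's Hamiltonian. Let $n=N=1$, $h=0$ and

$$\dot x=u_1+\nu,\qquad r_1=6x^2+u_1^2+9\nu^2-\gamma^2\omega^2,\qquad r_2=7x^2+\nu^2-\gamma^2\omega^2 .$$

Suppose that the leader announces $\pi_2=-bx$, and put $\alpha=\sqrt{6+10b^2}$. Then (6b) holds with $\delta=0$ and $I=\{1\}$ for

$$V_1=(\alpha-b)x^2,\qquad \pi_1=-(\alpha-b)x,\qquad V_2=\frac{7+b^2}{2\alpha}\,x^2=\frac{64+\alpha^2}{20\alpha}\,x^2 .$$

The stationarity condition $\beta_2=0$ reads $2\alpha b=7+b^2$. Its only solution is $b=1$, which gives the leader the cost $x_0^2$. The commitment $b=\sqrt{5.8}$ gives $\alpha=8$ and the cost $0.8x_0^2$.

Both are exact solutions with $Z_i=x^2$, $a=1/2$ and $L=12$. With $I=\{1\}$ and a fixed large $\Lambda$, Theorem 8 guarantees the leader at most $(0.8+C\varepsilon)x_0^2$. A method that converges to the linear solution of $\beta_2=0$ retains the higher cost at any network size.

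## VI. CONCLUSION

For the robust one-leader-multi-follower game with a smooth stabilizing approximate solution, a tuning law was shown to converge from all initial weights at any coupling strength. With a large learning rate, it gives exponential stability, an explicit equilibrium gap and a near-optimal commitment for plays in the operating region. The price is a shared learner, finite memory, and a number of weights that is polynomial of high degree.

Reducing that degree is a natural next step. It also remains open whether memoryless policies can be found in polynomial time for $n\ge2$. In finite stochastic games, optimal deterministic memoryless commitment is NP-hard [14].

## APPENDIX

### A. Proof of Lemma 6

*Step 1: Absorbing the jumps.* For each $Y$ define

$$Y^\pm(t)=Y^{\ell(t)}(x(t))\pm4\varepsilon\rho\,\big(|x(t)-c(t)|_\infty-\rho/2\big)_+ .$$

The correction has size $\varepsilon\rho^2$ just before a switch and is zero just after it. By (9), $Y^+$ never jumps upward and $Y^-$ never jumps downward.

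The correction vanishes unless $|x|\ge\rho/4$. Its derivative is at most $4\varepsilon\rho|\dot x|$ in absolute value, and is zero almost everywhere on the set where the correction vanishes. Omitting the superscript $\ell(t)$,

$$|Y^\pm-Y|\le16\varepsilon|x|^2,\qquad |\dot Y^\pm-\nabla Y^T\dot x|\le16\varepsilon|x||\dot x|\quad\text{a.e.} \tag{18}$$

If $19\varepsilon\le a/2$, then (6a) gives

$$\tfrac a2|x|^2\le Y^\pm\le2L|x|^2 . \tag{19}$$

When a single candidate is used, take $Y^\pm=Y$.

*Step 2: Bounding the state.* Fix $i$. Write $u_i=\sigma_i+\tilde u$ and $\omega=\hat\omega_i+\tilde\omega$, with the other players following $\sigma$. Put $\xi^2=|\tilde u|^2+|\tilde\omega|^2$, and let $\chi$ be the indicator of $t<T_0$. Then

$$|\dot x-F_i|\le C(\chi|x|+\xi),\qquad |\dot x|\le C(|x|+\xi).$$

For small $\varepsilon_0$, (6c), (18) and Young's inequality give

$$\dot Z_i^+\le-\tfrac12|x|^2+C\chi|x|^2+C\xi^2 .$$

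By (19), $\chi|x|^2\le(2/a)\chi Z_i^+$. Also $\int\chi\,dt\le\varepsilon\le1$, and $Z_i^+$ has no upward jumps. Gronwall's inequality bounds $Z_i^+$, and a further integration gives

$$\sup_{t\le T}|x|^2+\int_0^T|x|^2dt\le C\Big(|x_0|^2+\int_0^T\xi^2dt\Big). \tag{20}$$

This proves (14). Using $\int\chi\,dt\le\varepsilon$ again,

$$\int_0^T(\varepsilon+\chi)|x|^2dt\le C\varepsilon\Big(|x_0|^2+\int_0^T\xi^2dt\Big). \tag{21}$$

*Step 3: Bounding the costs.* For $t\ge T_0$, expanding the squares and using (5) gives

$$r_i+\nabla V_i^T\dot x=e_i+\beta_i^T\tilde u+\tilde u^TR_{ii}\tilde u-\gamma^2|\tilde\omega|^2 .$$

For $t<T_0$ the inputs are shifted by $-\pi=O(|x|)$, so the same identity holds up to $O(|x|^2+|x||\tilde u|)$. Let $\kappa=\min\{\gamma^2,\min_j\lambda_{\min}(R_{jj})\}$. By (6b), (18) and Young's inequality,

$$\begin{aligned}
\big|r_i+\dot V_i^\pm-\tilde u^TR_{ii}\tilde u+\gamma^2|\tilde\omega|^2\big|
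&\le C(\varepsilon+\chi)(|x|^2+|x|\xi)\\
&\le C(\varepsilon+\chi)|x|^2+\tfrac\kappa4\xi^2 .
\end{aligned} \tag{22}$$

By (21), for small $\varepsilon_0$ the integral of the last line is at most $C\varepsilon|x_0|^2+\frac\kappa2\int_0^T\xi^2dt$.

If $\tilde u=0$, integrate (22) for $V_i^+$. Since its jumps are nonpositive,

$$\int_0^Tr_i\,dt\le V_i^+(0)-V_i^+(T)+C\varepsilon|x_0|^2-\tfrac\kappa2\int_0^T|\tilde\omega|^2dt .$$

If $\tilde\omega=0$, integrate (22) for $V_i^-$. Since its jumps are nonnegative,

$$\int_0^Tr_i\,dt\ge V_i^-(0)-V_i^-(T)-C\varepsilon|x_0|^2+\tfrac\kappa2\int_0^T|\tilde u|^2dt .$$

With (18) and (19), these give (11) and (13) for any $\mu\le\kappa/2$.

*Step 4: Stability.* Let $\tilde u=0$. Since $r_i\ge\vartheta|x|^2-\gamma^2|\omega|^2$, (22) gives

$$\dot V_i^+\le-(\vartheta-C\varepsilon-C\chi)|x|^2+\gamma^2|\omega|^2 .$$

Take $C\varepsilon_0\le\vartheta/2$ and $\mu=\min\{\kappa/2,\vartheta/(4L)\}$. By (19),

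$$\dot V_i^+\le(-\mu+C\chi)V_i^++\gamma^2|\omega|^2 . \tag{23}$$

Gronwall's inequality and (19) prove (12). ∎

### B. Proof of Theorem 8

Put $\lambda=1-1/M$. Maxima and minima are nonexpansive in the maximum norm, so $\mathcal B$ is a $\lambda$-contraction and has a unique fixed point $W^*$. For $E(t)=|\hat W(t)-W^*|_\infty$, variation of constants in (16) gives

$$e^{\tau t}E(t)\le E(0)+\lambda\tau\int_0^te^{\tau t'}E(t')\,dt' .$$

Hence $E(t)\le e^{-\tau t/M}E(0)$.

To identify $W^*$, delete the faulty units in round $0$. In each later round, delete the units that have no remaining compatible unit at some adjacent center. By induction, no member of $K$ is deleted. The units that are never deleted form a closed set, so they are exactly $K$.

Let $k(\ell)$ be the round in which $\ell$ is deleted, with $k(\ell)=\infty$ on $K$. The process stops when a round deletes nothing, so finite values of $k$ are at most $M-1$. For a unit that is not faulty,

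$$k(\ell)=1+\min_{c'}\max_{\ell'}k(\ell').$$

It follows that $W_\ell^*=\lambda^{k(\ell)}$. Thus $W^*_\ell=0$ on $K$, while $W_\ell^*\ge(1-1/M)^{M-1}>1/3$ outside $K$.

Since $E(0)\le1+|\hat W(0)|_\infty$, (17) gives $E(t)\le1/6$ for $t\ge T_0$. The threshold $1/6$ therefore identifies $K$. This argument is valid for any set of accepted units. Lemma 7 shows that $K\ne\emptyset$, which completes part 1.

Because $K$ is closed, the switching rule can be followed along every path in $\Omega$. Every member of $K$ is a $3\varepsilon$-solution on its cell. Hence Lemma 6 applies, and part 2 follows.

Inequality (11) gives (3). For (4), consider an admissible play. If $\tilde u\notin L^2$, the right side of (13) tends to $+\infty$, because $x$ is bounded. If $\tilde u\in L^2$, then (14) and (1) give $x,\dot x\in L^2$. Thus $x(T)\to0$, and (13) gives (4). The proof of Lemma 6 permits any starting point in the active cell, so the argument can be restarted at any $t\ge T_0$. This proves part 3.

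Part 4 follows from (11) and (15). Under the conditions of part 5, (12) or (14) keeps $|x|$ below $D$ up to any first contact with $\partial\Omega$. Such a contact is therefore impossible. ∎

### C. Proof of Theorem 10

*Step 1: Blending a section.* Take a smooth $\psi\ge0$, supported in $(-3/4,3/4)$, whose integer translates sum to one. The functions $\psi_c(x)=\prod_{j=1}^n\psi((x_j-c_j)/\rho)$ form a partition of unity on $\Omega$. For a section $(\ell_c)$ put

$$\bar Y=\sum_c\psi_cY^{\ell_c},\qquad \bar\pi_i=\sum_c\psi_c\pi_i^{\ell_c}.$$

On $\Omega_c$,

$$\bar Y-Y^{\ell_c}=\sum_{c'\ne c}\psi_{c'}\big(Y^{\ell_{c'}}-Y^{\ell_c}\big).$$

Only adjacent centers contribute, and only at points lying in two cells, where $|x|\ge\rho/4$. The derivatives of $\psi_{c'}$ of order $j$ are $O(\rho^{-j})$. By (9), the difference is $O(\varepsilon\rho^2)$ and its gradient is $O(\varepsilon\rho)$. Likewise $\bar\pi_i-\pi_i^{\ell_c}=O(\varepsilon\rho)$.

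Thus (7) holds with $\eta=C\varepsilon$. Decreasing $\varepsilon_0$ if necessary, Lemma 4 shows that the blend is a $C_1\varepsilon$-solution on $\Omega$, for a constant $C_1\ge3$. One more differentiation shows that $\nabla\bar Y$ and $\bar\pi_i$ have Lipschitz constants at most $C\Lambda$.

*Step 2: The search.* Put $\varepsilon_k=2^{-k}\varepsilon/C_1$. Build the units for accuracy $\varepsilon_k$ and the bounds $\Lambda,2\Lambda,4\Lambda,\dots$ in turn, and enumerate their finitely many sections. By Lemmas 5 and 7, a section is eventually found. At the first successful bound, choose a section that minimizes the leader's value at $x_0$ in a fixed nearest cell. Let $s_k$ be its blend. Part 3 follows from the last sentence of Lemma 6 and the limit argument of Appendix B.

*Step 3: The changes of policy.* On $[t_k,t_{k+1})$ with $k\ge1$, let $Y^\pm$ be the corresponding function of $s_k$, and compute $\hat\omega_i$ from $s_k$. The differential inequalities of Appendix A remain valid. By (19), the jump at $t_k$ is at most $2L\,2^{-k}\varepsilon|x_0|^2$ in absolute value.

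These jumps sum to at most $2L\varepsilon|x_0|^2$. They change only the constants in (20), (21), (11) and (13), which proves part 1.

If $\omega\in L^2$ and nobody deviates, then (23) with summable jumps gives $V_i^+(t)\to0$. Hence $x(t)\to0$, and each $t_k$ is finite by induction. This is part 2.

*Step 4: The limit.* If $\mathcal S(0,\Lambda)\ne\emptyset$, every search succeeds at the bound $\Lambda$. The Lipschitz estimates of Step 1 are then uniform in $k$. With (6a), the Arzelà–Ascoli theorem gives precompactness. Conditions (6) pass to the limit with $\delta=0$.

For each $s\in\mathcal S(0,\Lambda)$, Lemma 7 and Step 1 bound the leader's value of $s_k$ at $x_0$ by $V_{N+1}(x_0)+C\varepsilon_k|x_0|^2$. This gives the comparison in part 4. If all limit points have the same $(V,\pi)$, then these components converge, and so do the $\omega_i$ by (5). ∎
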